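# Ray Interference Beyond Two Tasks: When Policy Gradient Plateaus Compound

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on several tasks with shared parameters often learns them one at a time, with long plateaus in between. Schaul et al. (2019) named this effect *ray interference* and analyzed it in a bandit with two contexts. With more contexts, they observed that successive plateaus appeared to lengthen exponentially, and left this observation unproved.

We show that this growth cannot persist in their model. With $K\le n$ contexts, $n$ arms and initial logits of range $R$, REINFORCE solves every context in time polynomial in $ne^R$, using exact or sampled gradients. The proof treats all updates as nonnegative reweightings of the same per-context gradients, and bounds the interference that any such reweighting can create.

We then show that small changes to the model make the plateaus very long. With two answers, shared by $m$ and $K-m$ contexts, learning from the uniform policy takes time $2^K/\binom Km$ up to polynomial factors. With features arbitrarily close to orthonormal, each plateau can be exponential in a power of the previous one, and the total time is a tower of height $\Omega(K)$. On both families, optimizing pass@2 reaches high pass@1 quickly.

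## 1 Introduction

**Ray interference.** An on-policy learner receives little signal on a task that it rarely solves. If progress on other tasks lowers that task's success probability, the signal weakens further and learning stalls. Schaul et al. [1] isolated this feedback in the $(K\times n)$-bandit, where each context has its own logits and all contexts share one bias vector. They derived the learning dynamics for $K=n=2$.

**Observation: later plateaus last longer.** For larger $K$ they turned to simulation, and reported that "the plateaus seem to get exponentially worse in each stage" [1, Section 3.2]. They offered two explanations. A late task has been suppressed during all earlier stages, and it must also compete with every task already learned.

**Why the growth rate matters.** If every additional task multiplies the training time, large task mixtures are out of reach even when the policy can represent a perfect solution. The issue has resurfaced in language model post-training, where ray interference is used to explain stalled progress on hard problems [2].

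**A race between suppression and recovery.** A context with success probability $q$ needs time of order $1/q$ to receive a substantial update. Meanwhile, solved contexts keep increasing their margins, which can reduce $q$ by a power of the elapsed time. The outcome depends on that power and on whether suppression carries over between stages. The sign of the interference determines neither.

**Open question.** This leaves the following problem.

> *Do the plateaus of ray interference compound as the number of tasks grows, and how long can they last?*

**Our key insight.** We start from an idea of Barakat et al. [3]. They explain the conflict between pass@$k$ and pass@1 by separating the per-prompt gradient directions, which the objectives share, from the nonnegative weights placed on them. We apply this separation to entire trajectories. In the bandit of [1], even a sampled REINFORCE update is a nonnegative combination of the per-context gradients. We can therefore let an adversary choose the weights. This removes both the sampling noise and the unknown order of learning from the analysis.

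Our contributions are the following.

- **An interference bound for arbitrary weights.** In the $(K\times n)$-bandit, no sequence of weights can keep creating stalls deep enough to outlast the time spent creating them (Proposition 3.2).

- **Polynomial time in the original model.** Exact and sampled REINFORCE converge globally, in time polynomial in $ne^R$. Successive plateau times can double only $O(R+\log n)$ times (Theorem 4.1).

- **The plateau length under repeated answers.** In the same architecture with two answers, we determine the learning time up to polynomial factors for every split of the contexts (Theorem 4.2).

- **Compounding under weak interference.** We construct nearly orthonormal contexts on which policy gradient reaches the optimum through $\Omega(K)$ plateaus of tower-type length (Theorem 4.3).

**Relation to convergence theory.** The lower bound of Li et al. [4] is doubly exponential in the effective horizon of a tabular MDP. Our instances have horizon one and weight all contexts equally, so parameter sharing is the only source of delay. Guarantees under a margin condition [5] depend on a lower bound on the behavior policy's success probability throughout training. That is the quantity ray interference erodes, and Theorem 4.1 assumes nothing about it after initialization. Appendix A discusses further work.

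## 2 Preliminaries

**Objectives.** There are $K$ equally likely contexts, each with one correct arm. Let $p_i(\theta)$ be the probability that the policy $\pi_\theta$ selects the correct arm in context $i$. The pass@$k$ objective is

$$J_k(\theta)=\frac1K\sum_{i=1}^K\big[1-(1-p_i(\theta))^k\big].$$

Thus $J_1$ is the expected reward. As in [1], we sum over contexts in continuous time. The *pass@$k$ flow* is

$$\dot\theta=K\nabla J_k(\theta)=\sum_i k(1-p_i)^{k-1}\nabla p_i. \tag{1}$$

Contexts $i$ and $j$ *interfere negatively* if $\langle\nabla p_i,\nabla p_j\rangle<0$ [1, 3].

**The $(K\times n)$-bandit.** Let $n\ge2$ and $K\le n$. The correct arm in context $i$ is $i$. The parameters are $\theta=(W,b)$, and

$$\pi_\theta(a\mid i)\propto\exp(W_{ia}+b_a). \tag{2}$$

We write $R$ for the largest difference between two initial logits of the same context. The initialization is otherwise arbitrary.

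**Two-arm policies.** With two arms, the *margin* $z_i$ is the correct logit minus the incorrect one. Then $p_i=\sigma(z_i)$, where $\sigma$ is the logistic function, and (1) becomes

$$\dot\theta=\sum_i g_k(z_i)\nabla z_i,\qquad g_k(z)=k\,\sigma(z)\sigma(-z)^k.$$

We write $g=g_1$ and use $\frac14e^{-|z|}\le g(z)\le e^{-|z|}$ throughout.

## 3 Interference Under Arbitrary Reweighting

Fix $\eta\in(0,1]$ and consider updates

$$\theta_{t+1}=\theta_t+\sum_i\omega_i(t)\nabla\log p_i(\theta_t),\qquad \omega_i(t)\ge0,\quad\sum_i\omega_i(t)\le\eta. \tag{3}$$

We call (3) a *REINFORCE update* if $\mathbb E[\omega_i(t)\mid\text{past}]=\eta\,p_i(\theta_t)/K$. This covers exact gradient ascent on $J_1$. It also covers sampled REINFORCE without a baseline: there, $\omega_i(t)=\eta$ if context $i$ is drawn and answered correctly, and $\omega_i(t)=0$ otherwise. Minibatch averages are covered as well.

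The plateaus of [1] occur near policies that solve some contexts and fail on the rest.

> **Definition 3.1 (Stall).** Let $q<1/2$. A policy is *$q$-polarized* if $\min\{p_i,1-p_i\}\le q$ for every $i$. It is a *$q$-stall* if, in addition, $p_i\le q$ for some $i$.

> **Proposition 3.2 (Interference bound).** Run $T$ steps of (3) on the $(K\times n)$-bandit, with any weights and $\eta T\ge1$. Set
> $$\tau=\log(n\eta T),\qquad \bar F=2n(\tau+R+3),\qquad D=R+\log(n\bar F)+6.$$
> **(i)** $\sum_{t<T}\sum_i\omega_i(t)\,(1-p_i(\theta_t))\le\bar F$.
>
> **(ii)** If $\tau\ge10^4D$, none of $\theta_0,\dots,\theta_T$ is an $e^{-0.999\tau}$-stall.

**Discussion of the bound.** For REINFORCE, part (i) forces most iterates to be polarized at a level close to $1/(\eta T)$. Part (ii) says that such iterates solve every context. What matters about the exponent $0.999$ is that it stays below one uniformly in $K$ and $n$.

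To see why (ii) holds when there are many arms, note that a stall requires some arm's bias to have risen by about $\tau$. Every solved context must then have raised its correct logit by about $2\tau$. The shared bias can supply only about $\tau$ of this in total. An energy inequality shows that the private weights cannot supply the rest.

## 4 The Length of the Plateaus

### 4.1 Distinct answers: Polynomial time

Let $G(\theta)=\sum_i(1-p_i(\theta))$ be the total failure probability.

> **Theorem 4.1 (Polynomial-time learning).** There is an absolute constant $C$ with the following property. Run a REINFORCE update on the $(K\times n)$-bandit, and let $\eta T\ge(ne^R)^C$. Each statement below holds with probability at least $1-(\eta T)^{-1/2000}$.
>
> **(a)** For $t$ drawn uniformly from $\{0,\dots,T-1\}$, we have $G(\theta_t)\le(\eta T)^{-0.99}$.
>
> **(b)** If $\eta\le1/(16K)$, then $G(\theta_t)\le(\eta T)^{-0.99}$ for all $t\ge T$.
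>
> In case (b), $J_1(\theta_t)\to1$ almost surely. The pass@1 flow satisfies $G(\theta(t))\le t^{-0.99}$ for all $t\ge(ne^R)^C$.

**Consequence for the open question.** Suppose that the flow has an unsolved context, with $p_i\le1/2$, at each of the times $1\le t_1<\dots<t_r$, and that $t_{j+1}\ge(1+c)t_j$. Then

$$r\le1+\frac{C(R+\log n)}{\log(1+c)}.$$

When $K=n$ and the initial logits are bounded, geometric growth therefore stops after $O(\log K)$ stages.

Polynomial dependence on $ne^R$ is necessary. If every correct arm starts $R$ below the others, the first reward takes $1+(n-1)e^R$ samples in expectation, with or without a shared bias.

### 4.2 Repeated answers: An exponential plateau

We keep the architecture (2) and change the rewards. There are now two arms. One is correct in $K-m$ contexts and the other in $m$ contexts, where $1\le m\le K/2$. Start from $\theta=0$, and let $T_k$ be the first time at which the pass@$k$ flow has $p_i\ge3/4$ for all $i$.

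> **Theorem 4.2 (Plateau length under imbalance).** There are absolute constants $c,C>0$ such that
> $$c\,K^{-2}\,\frac{2^K}{\binom Km}\ \le\ T_1\ \le\ C\,K^{5/2}\,\frac{2^K}{\binom Km}.$$
> For every $k\ge2$,
> $$T_k\le\frac{5\cdot4^k}{k}\cdot\frac Km\log\frac{12K}m.$$

Up to polynomial factors, $T_1$ is the reciprocal of the probability that fair coin flips produce the given answer counts. A fixed 60–40 split takes time $e^{\Theta(K)}$ under pass@1 and time $O(1)$ under pass@2.

### 4.3 Weak interference: Compounding plateaus

Now let $p_i(\theta)=\sigma(\langle\theta,s_i\rangle)$ for unit vectors $s_i\in\mathbb R^K$. The cosine between $\nabla p_i$ and $\nabla p_j$ is $\langle s_i,s_j\rangle$. For orthonormal features and bounded initial margins, the time to reach a given accuracy does not depend on $K$. The next result shows that this fails under arbitrarily small perturbations.

> **Theorem 4.3 (Compounding plateaus).** For every $\varepsilon\in(0,1)$ there are positive constants $R,\gamma,c,C$, depending only on $\varepsilon$, with the following property. For every $L\ge1$ there are $K\le CL$ unit vectors whose Gram matrix is within $\varepsilon$ of the identity in operator norm, and an initialization with margins in $\{0,-R\}$, such that:
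>
> **(a)** Under the pass@1 flow, $J_1\to1$.
>
> **(b)** There are times $0=t_0<t_1<\dots<t_L$ with
> $$(1+t_j)^\gamma\ge\exp\big((1+t_{j-1})^\gamma\big)$$
> such that, for $1\le j\le L$, the pass@1 flow satisfies
> $$\Big|J_1(\theta(t))-\Big(1-c\,\frac{L-j+1}L\Big)\Big|\le t^{-1/4}\qquad\text{for all }t\in[\sqrt{t_j},\,t_j].$$
>
> **(c)** For every $k\ge2$, the pass@$k$ flow satisfies $1-J_1(\theta(t))\le(Ct^{-1/3})^{1/k}$ for $t\ge1$.

By (b), $1+t_j$ is at least a tower of $j$ exponentials. Taking $j=\lceil L/2\rceil$ shows that even the fixed accuracy $c/4$ needs a tower of height $\Omega(K)$. By (c), pass@2 reaches the same accuracy in time independent of $K$.

**Discussion of the construction.** Each stage has a group of hard contexts. Easy contexts suppress its success probability at the critical rate $1/t$, so its accumulated signal grows only like $\log t$. One further context, the *blocker*, adds suppression until the previous hard group is learned. The blocker then stops accumulating weight, but its effect remains. It multiplies the signal by at most about $t_{j-1}^{-\gamma}$, so escape requires $\log t\gtrsim t_{j-1}^\gamma$. This realizes the first explanation proposed in [1], outside the model for which it was proposed.

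> **Practical implications.** These models suggest three checks.
>
> (i) *Inspect the answer distribution.* One shared bias can turn a mild imbalance into an exponential delay.
>
> (ii) *Treat small gradient cosines with caution.* They do not bound plateau length, even when the Gram matrix is well conditioned.
>
> (iii) *Consider downweighting solved contexts.* The pass@$k$ weights can lower pass@1 over one step [3] and still greatly shorten the time to high pass@1.

## 5 Conclusion and Future Work

In the bandit that introduced ray interference, REINFORCE learns all contexts in polynomial time, so plateaus cannot keep growing exponentially with the number of tasks. Repeated answers produce an exponential plateau, and arbitrarily weak feature correlations can produce a tower of them. Two natural next steps are to find the optimal exponent in Theorem 4.1 and to extend the formula of Theorem 4.2 to more than two answers.

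## A Related Work

**Interference.** The model, the two-context analysis and the question are due to Schaul et al. [1]. They present exponential growth as an empirical observation rather than a formal conjecture. Related experiments appear in [6] and, for language models, in [2].

Chen et al. [7, Appendix E] analyze a bandit with two contexts, two actions and a bias, and show that imbalance induces an action prior. Theorem 4.2 concerns the learning time as the number of contexts grows. The work [8] shows that sampling can cause the permanent loss of solvable prompts under shared parameters. Our lower bounds involve no sampling, and every context is eventually learned.

**Policy gradient convergence.** Feature conditions for global convergence in single-context bandits are given in [9, 10]. Mei and Osband [11] speed up escape from suboptimal corners by modifying the update, with guarantees for tabular policies. To our knowledge, no earlier result bounds the learning time of the $(K\times n)$-bandit for general $K$.

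**Reweighting.** We take the separation of weights from interference from Barakat et al. [3], whose results concern a fixed policy and a single update. That $\nabla p_i$ is a reweighted cross-entropy gradient is well known, and has been used to explain slow training with bounded losses [12]. Other prompt weights are studied in [13, 14].

**Proof techniques.** Proposition 3.2(i) adapts the perceptron norm argument [15]. The stability step of Theorem 4.1 bounds the noise by the gradient norm, as in [16]. Iterated logarithms at critical rates also occur in logistic regression on degenerate data [17].

## B Limitations

The constant in Theorem 4.1 is large and has not been optimized. The theorem rules out exponential growth as a scaling law, and does not dispute the curves reported for $K=8$ in [1]. It does not cover adaptive optimizers or sampled updates with baselines, which need not have the form (3).

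Theorems 4.2 and 4.3 concern exact gradient flow. Theorem 4.3 is a worst-case construction that uses an exactly critical suppression rate. We report no experiments.

## C Proofs

### C.1 Proof of Proposition 3.2: Interference bound

For $c\ne i$, call $f_{ic}(t)=\omega_i(t)\,\pi_{\theta_t}(c\mid i)$ the *push from $i$ to $c$* at step $t$. Then

$$\theta_{t+1}-\theta_t=\sum_{i}\sum_{c\ne i}f_{ic}(t)\,v_{ic},$$

where $v_{ic}$ has entries $+1$ at $W_{ii},b_i$, entries $-1$ at $W_{ic},b_c$, and zeros elsewhere. We have $\|v_{ic}\|=2$, and the pushes of one step sum to at most one.

Define the accumulated pushes

$$\lambda_{ic}(t)=\sum_{s<t}f_{ic}(s),\qquad \Lambda_i=\sum_{c\ne i}\lambda_{ic},\qquad I_a=\sum_{i\ne a}\lambda_{ia},$$

with $\Lambda_a=0$ for $a>K$. Since initialization, the bias $b_a$ has changed by $B_a=\Lambda_a-I_a$. The logits of context $i$ have changed by

$$x_{ii}=h_i:=\Lambda_i+B_i,\qquad x_{ia}=B_a-\lambda_{ia}\quad(a\ne i).$$

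In particular,

$$\sum_aB_a=\sum_ax_{ia}=0,\qquad 2B_i\le h_i\le2\Lambda_i,\qquad x_{ia}\le B_a\quad(a\ne i). \tag{4}$$

**Step 1: Total push.** The sum in (i) equals $F=\sum_i\Lambda_i(T)$. We have

$$\langle\theta_t-\theta_0,v_{ic}\rangle=x_{ii}-x_{ic}\le R+\log\frac1{\pi_{\theta_t}(c\mid i)}.$$

Also $u\log(1/u)\le\tau u+e^{-\tau}$ for $u>0$. Expanding the squared norm step by step gives

$$\frac{F^2}{2n}\le\frac12\sum_i\Lambda_i(T)^2\le\frac12\|\theta_T-\theta_0\|^2\le(\tau+R+2)F+n\eta Te^{-\tau}.$$

Here $2F$ bounds the second-order terms, and the last term equals one. If $F\ge1$, it follows that $F\le\bar F$. The case $F<1$ is immediate. This proves (i).

**Step 2: Regular pushes.** Call a push from $i$ to $c$ *regular* if, at that step,

$$\pi(c\mid i)\ge e^{-\tau}\qquad\text{and}\qquad\pi(c\mid i)\ge\frac{1-p_i}{n\bar F}.$$

Pushes violating the first condition total at most $n\eta Te^{-\tau}=1$. Those violating the second total at most $F/\bar F\le1$. At a regular push, comparing probabilities yields

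$$x_{ia}\le x_{ic}+\tau\,\mathbf 1_{\{a=i\}}+D-6\qquad\text{for every arm }a. \tag{5}$$

We will repeatedly use the following *barrier argument*. Let $X$ be a linear function of the $\lambda_{ic}$ whose coefficients are at most $2$, and let $Y\ge0$. Suppose every regular push that increases $X$ occurs at a step starting with $X\le Y$. Then $X\le Y+6$ throughout. Indeed, after the last time at which $X\le Y$, one step adds at most $2$, and the irregular pushes add at most $4$.

Summing (5) over $a$ and using (4) shows that a regular push to $c$ requires $B_c\ge x_{ic}\ge-\tau/n-D+6$. The barrier argument for $-B_c$ gives

$$B_c\ge-\tau/n-D\qquad\text{at all times.} \tag{6}$$

**Step 3: What a stall requires.** Assume $\tau\ge10^4D$, and suppose that $\theta_t$ is an $e^{-0.999\tau}$-stall for some $t\le T$. Let $S=\{i:p_i(\theta_t)>1/2\}$. At time $t$,

$$h_i-x_{ia}\ge0.999\tau-D\qquad(i\in S,\ a\ne i). \tag{7}$$

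Each context $j\notin S$ gives probability at least $1/(2n)$ to some incorrect arm $a$. For that arm,

$$B_a-B_j-\Lambda_j\ge x_{ja}-h_j\ge0.999\tau-D. \tag{8}$$

At least one such context exists. We derive a contradiction separately for small and large $n$.

**Step 4: Fewer than 1000 arms.** At a regular push from $i$ to $c$, (4)–(6) give

$$2B_i\le B_c+\tau+D-6,\qquad B_i+B_c\le(n-2)(\tau/n+D).$$

Add these inequalities, divide by three, and apply the barrier argument. Since $D\ge6$, we obtain

$$B_a\le\tfrac23(1-1/n)\tau+(n-1)D$$

for all $a\le K$. The bound also holds for $a>K$, where $B_a\le0$. Together with (6), this gives $B_a-B_j\le\frac56\tau+nD$. If $n<1000$, then $(n+1)D\le0.1\tau$, which contradicts (8).

**Step 5: Solved contexts have large logits.** From now on $n\ge1000$. Put $E=\tau/400$, so that $E\ge0.001\tau+D\ge6$. By (6), $B_c\ge-E$ at all times. The right sides of (7) and (8) are at least $\tau-E$.

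Let $B^*=\max_{a,\,s\le t}B_a(s)\ge0$. Only pushes from $i$ increase $h_i$. Hence (5) and the barrier argument give $h_i\le B^*+\tau+E$ up to time $t$. Since $2B_i\le h_i$, it follows that, up to time $t$,

$$B^*\le\tau+E,\qquad h_i\le2\tau+2E,\qquad\Lambda_a\le3\tau,\qquad I_a\le3\tau. \tag{9}$$

By (8) and (9), every context $j\notin S$ has $\Lambda_j(t)\le3E$. Therefore

$$B_c(s)\le3E\qquad\text{for all arms }c\notin S\text{ and all }s\le t. \tag{10}$$

Inequality (8) also supplies an arm $a^*$ with $B_{a^*}(t)\ge\tau-2E$. By (10), $a^*\in S$. At time $t$ we have $I_{a^*}=h_{a^*}-2B_{a^*}\le6E$, so $x_{ia^*}\ge\tau-8E$ for $i\ne a^*$. Using (7) for $i\ne a^*$ and (4) for $i=a^*$, we conclude that

$$h_i(t)\ge2\tau-9E\qquad(i\in S). \tag{11}$$

**Step 6: Their total bias is small.** The quantity $X=\sum_{a\in S}B_a$ increases only through pushes from some $i\in S$ to some $c\notin S$. At a regular push of this kind, (5) and (10) give

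$$X\le X+\Lambda_i-\sum_{a\in S\setminus\{i\}}\lambda_{ia}=\sum_{a\in S}x_{ia}\le\tau+|S|(4E-6).$$

The barrier argument gives $X(t)\le\tau+4|S|E$. Removing the term of $a^*$,

$$\sum_{i\in S\setminus\{a^*\}}B_i(t)\le6|S|E. \tag{12}$$

**Step 7: An energy inequality.** Let $V=\frac12\sum_{i\in S}(\Lambda_i^2+B_i^2)$. In the expansion of one step, a push from $i$ to $c$ has first-order coefficient

$$h_i\,\mathbf 1_{\{i\in S\}}-B_c\,\mathbf 1_{\{c\in S\}}.$$

We bound the contributions to $V(t)$ in four groups.

- *Pushes from outside $S$.* Only those into $S$ contribute, with coefficient at most $E$. By (9), they add at most $3|S|\tau E$.

- *Regular pushes from $i\in S$.* The coefficient is at most $2\Lambda_i+E$ by (4) and (6), and at most $\tau+4E$ by (5) and (10). A left Riemann sum of a nondecreasing function is at most its integral. Since $\Lambda_i(t)\ge\tau/2$ by (4) and (11), these pushes add at most
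$$\int_0^{\Lambda_i(t)}\big(\min\{2u,\tau\}+4E\big)\,du\le\tau\Lambda_i(t)-\frac{\tau^2}4+12\tau E.$$

- *Irregular pushes from $S$.* The coefficient is at most $3\tau$, so they add at most $6\tau$.

- *Second-order terms.* Each increment has absolute value at most one, so these add at most $\frac12\sum_{i\in S}(2\Lambda_i+I_i)\le6|S|\tau$.

At time $t$, define $\Psi_i=\frac12(\Lambda_i-\tau)^2+\frac12B_i^2-\frac14\tau^2$. Summing the four groups and using $E\ge6$ gives

$$\sum_{i\in S}\Psi_i\le17|S|\tau E. \tag{13}$$

**Conclusion.** The bound on $B_{a^*}$ gives $\Psi_{a^*}\ge\tau^2/4-2\tau E$. For the other $i\in S$, (11) gives $\Lambda_i-\tau\ge\tau-9E-B_i$. The inequality $u^2/2\ge\tau u-\tau^2/2$ then yields

$$\Psi_i\ge\tau^2/4-9\tau E-\tau B_i.$$

By (12), $\sum_{i\in S}\Psi_i\ge|S|(\tau^2/4-15\tau E)$. With (13), this forces $\tau\le128E$, contradicting $E=\tau/400$. ∎

### C.2 Proof of Theorem 4.1: Polynomial-time learning

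For a sufficiently large absolute constant $C$, the hypothesis $\eta T\ge(ne^R)^C$ implies $\tau\ge10^4D$. Put $q=e^{-0.999\tau}$ and $\xi=(\eta T)^{-0.99}\le1/2$. Then

$$Kq/\xi\le e^{D-0.009\tau}\le e^{-0.008\tau}.$$

**(a) Most iterates solve all contexts.** Taking expectations in Proposition 3.2(i),

$$\frac\eta K\sum_{t<T}\mathbb E\sum_ip_i(\theta_t)(1-p_i(\theta_t))\le\bar F.$$

A policy that is not $q$-polarized has $\sum_ip_i(1-p_i)\ge q/2$. A uniformly chosen iterate therefore fails to be polarized with probability at most

$$\frac{2K\bar F}{\eta Tq}=2nK\bar F\,e^{-0.001\tau}\le e^{2D-0.001\tau}\le e^{-0.0008\tau}.$$

By Proposition 3.2(ii), a polarized iterate has $G\le Kq\le\xi$. This proves (a).

**(b) Solved contexts stay solved.** As a function of its logits, $p_i$ has Hessian

$$p_i\big[(e_i-\pi)(e_i-\pi)^\top-(\operatorname{diag}\pi-\pi\pi^\top)\big],$$

whose norm is at most $2$. The map from $\theta$ to these logits has norm $\sqrt2$, so $J_1$ is $4$-smooth.

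Let $\Delta=\theta_{t+1}-\theta_t$. Since $\|\nabla\log p_i\|\le2(1-p_i)$, Cauchy–Schwarz gives $\|\Delta\|^2\le4\eta\sum_i\omega_i(1-p_i)^2$. If $G(\theta_t)\le1/2$, then every $p_i\ge1/2$, and

$$\mathbb E_t\|\Delta\|^2\le\frac{8\eta^2}K\sum_ip_i^2(1-p_i)^2\le8\eta^2K\|\nabla J_1\|^2.$$

The last inequality uses $\partial J_1/\partial W_{ii}=p_i(1-p_i)/K$. As $\mathbb E_t\Delta=\eta\nabla J_1$, smoothness yields

$$\mathbb E_t\,J_1(\theta_{t+1})-J_1(\theta_t)\ge\eta(1-16\eta K)\|\nabla J_1\|^2\ge0.$$

By the proof of (a), $G$ falls to $Kq$ or below before time $T$, except with probability $e^{-0.0008\tau}$. From the first such time until it exceeds $\xi$, the process $G=K(1-J_1)$ is a nonnegative supermartingale. By the maximal inequality, it exceeds $\xi$ with probability at most $Kq/\xi$. The total failure probability is at most $2e^{-0.0008\tau}\le(\eta T)^{-1/2000}$, which proves (b). Letting $T\to\infty$ gives almost sure convergence.

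**The flow.** Exact gradient ascent is deterministic, so it satisfies (b) surely. It is the Euler scheme for (1) with $k=1$ and step $\eta/K$. For a fixed flow time $t$, take $\eta=Kt/T$ and let $T\to\infty$. This gives $G(\theta(t))\le(Kt)^{-0.99}$. ∎

### C.3 Proof of Theorem 4.2: Plateau length under imbalance

**Step 1: Reduction to two variables.** By symmetry, the majority contexts have a common margin $z_+$ and the minority contexts a common margin $z_-$. We have $\|\nabla z_i\|^2=4$. For $i\ne j$, the inner product $\langle\nabla z_i,\nabla z_j\rangle$ is $2$ if the answers agree and $-2$ otherwise. Put

$$M=K+1,\qquad\alpha=\frac{K-m+1/2}M\ge\frac12,\qquad s=z_++z_-,\qquad v=\frac{z_+-z_-}2.$$

The flow becomes

$$\dot s=2\big(g_k(z_+)+g_k(z_-)\big),\qquad\dot v=2M\big(\alpha g_k(z_+)-(1-\alpha)g_k(z_-)\big). \tag{14}$$

Since $\dot v\ge0$ at $v=0$, we always have $v\ge0$. Thus $T_k$ is the first time at which $z_-=s/2-v$ reaches $\log3$. Moreover, $s$ increases to infinity: if $s$ were bounded, $|dv/ds|\le M$ would bound $v$, and $\dot s$ would be bounded away from zero.

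**Step 2: The trajectory for $k=1$.** Using $g(z)=1/(2+2\cosh z)$, we find $dv/ds=M(\alpha-\phi)$, where

$$\phi=\frac{g(z_-)}{g(z_+)+g(z_-)}=\frac12+\frac12\tanh(s/2)\,\frac{\sinh v}{\operatorname{sech}(s/2)+\cosh v}.$$

The last fraction lies in $[\tanh(v/2),1]$. Hence $0\le\sigma(s)-\phi\le e^{-v}$.

Let $\Gamma(s)=\int_0^s(\alpha-\sigma(u))\,du$. This concave function is maximized at $s_*=\log\frac\alpha{1-\alpha}$, with value

$$d=\log2+\alpha\log\alpha+(1-\alpha)\log(1-\alpha).$$

The bounds on $\phi$ give $0\le\frac{d}{ds}e^{v-M\Gamma}\le Me^{-M\Gamma}$. Also $\Gamma(s)-\Gamma(u)\le d$ for $0\le u\le s$. Integrating,

$$M\Gamma(s)\le v(s)\le Md+\log(1+Ms). \tag{15}$$

**Step 3: Upper bound on $T_1$.** By (15) and $d\le\log2$, we have $z_->\log3$ at $s=10M$. Before $T_1$ we have $-v\le z_-\le\log3$, so $g(z_-)\ge e^{-v}/6$ and $dt/ds\le3e^v$. Therefore

$$T_1\le30M(1+10M^2)\,e^{Md}.$$

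**Step 4: Lower bound on $T_1$.** We claim that $T_1\ge e^{Md}/(4eM^{3/2})$. Since $\dot s\le1$, we always have $T_1\ge2\log3$. This settles the case $e^{Md}\le\sqrt M$.

Otherwise $\alpha>1/2$, and $1/M\le s_*\le\log M$. The convex function $s/2-M\Gamma(s)$ is nonpositive at $0$ and at $s_*$. By (15), $z_-\le0$ on all of $[0,s_*]$, so this interval is traversed before $T_1$.

On $[s_*-1/M,s_*]$ we have $v\ge Md-1$ and $|z_\pm|\ge v-s/2$. Thus $\dot s\le4e\sqrt M\,e^{-Md}$ there, which proves the claim.

Stirling's formula gives $\log j!=(j+\frac12)\log(j+\frac12)-j+O(1)$ uniformly in $j\ge0$. It follows that

$$e^{Md}=\Theta\!\left(\frac{2^K}{\sqrt K\binom Km}\right)$$

uniformly in $m$. This yields both bounds on $T_1$.

**Step 5: The case $k\ge2$.** Let $r=\alpha/(1-\alpha)$, so that $1\le r\le K/m$. Since $|z_-|\le z_+$, we have $g(z_+)\le g(z_-)$. Before $T_k$ we also have $\sigma(-z_-)\ge1/4$. Therefore

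$$\frac{g_k(z_+)}{g_k(z_-)}\le\frac{\sigma(-z_+)}{\sigma(-z_-)}\le4e^{-v}.$$

By (14), $\dot v<0$ whenever $e^v>4r$, so $v\le\log(4r)$ up to $T_k$. During this period,

$$\sigma(z_-)\ge\frac1{5r},\qquad\dot s\ge\frac{2k\,4^{-k}}{5r},\qquad s=2z_-+2v\le2\log(12r).$$

Hence $T_k\le5\cdot4^k\,r\log(12r)/k$. ∎

### C.4 Proof of Theorem 4.3: Compounding plateaus

**Step 1: Construction.** Choose an integer $N\ge100$ with $3/\sqrt N\le\varepsilon$, and set

$$\delta=1/N,\qquad\gamma=\delta^2,\qquad\rho=\delta(1+\delta).$$

Choose $R$ so large that $a=e^{R-5}/2$ satisfies

$$a\ge\max\{1/\gamma,\,4R\},\qquad ae^{\gamma a}\ge100e^{2R}. \tag{16}$$

In particular, $R\ge5$.

Each stage $j=1,\dots,L$ has $N$ *hard contexts* and $N^2$ *easy contexts*. There is also one *blocker* for each $j=2,\dots,L+1$. Thus $K=L(N^2+N+1)$. Put $c=N/(N^2+N+1)$.

The Gram matrix has unit diagonal. Its only other nonzero entries are as follows.

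| Pair of contexts | Inner product |
|---|---|
| hard context of stage $j$, easy context of stage $j$ | $-(1+\delta)\delta^2$ |
| hard context of stage $j$, blocker $j$ | $-\delta^2$ |
| hard context of stage $j$, blocker $j+1$ | $\delta$ |

Each row of the table defines a symmetric matrix made of disjoint constant bipartite blocks. Their norms are at most $(1+\delta)\sqrt\delta$, $\delta^{3/2}$ and $\sqrt\delta$, which sum to at most $\varepsilon$. The Gram matrix is therefore positive definite. It is realized by linearly independent unit vectors, so any initial margins can be prescribed. Give the hard contexts margin $-R$ and all others margin $0$.

By symmetry, contexts in the same group have the same margin. Let $P_j$, $U_j$ and $H_j$ denote $\int_0^tg_k(z)\,ds$ for one easy context, blocker and hard context of index $j$, respectively. These functions are nonnegative and nondecreasing. With $U_1=H_{L+1}=0$, the margins are exactly

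$$\begin{aligned}
z_j^P&=P_j-\rho H_j,\\
z_j^U&=U_j+H_{j-1}-\delta H_j,\\
z_j^H&=-R+H_j-(1+\delta)P_j-\gamma U_j+\delta U_{j+1}.
\end{aligned} \tag{17}$$

Take $k=1$ until Step 6, and write $\ell=\ell(t)=\log(1+t)$. If $X(0)=0$ and $\psi\ge0$ is nondecreasing, integrating $\frac d{dt}e^X$ gives two comparisons:

$$\dot X\le e^{-X-\varphi+\psi}\quad\Longrightarrow\quad X\le\psi+\log\Big(1+\int_0^te^{-\varphi}\Big), \tag{18}$$

$$\dot X\ge\tfrac14e^{-X-\psi}\quad\Longrightarrow\quad X\ge\ell-\psi-2. \tag{19}$$

**Step 2: Each stage waits exponentially longer.** Let $t_j$ be the first time at which $\max_{i\ge j}H_i=1$. Put $t_0=0$ and $\ell_j=\ell(t_j)$. These times are nondecreasing. Step 4, which does not use the present step, shows that they are finite.

For $t\le t_j$ and $i\ge j$, we have $|z_i^P-P_i|\le1$ and $|z_{i+1}^U-U_{i+1}|\le1$. By (18) and (19),

$$|P_i-\ell|\le3,\qquad|U_{i+1}-\ell|\le3.$$

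The same estimate at index $j-1$, together with monotonicity, gives $U_i\ge\min\{\ell,\ell_{j-1}\}-3$. For $j=1$ this inequality is trivial. Substituting in (17),

$$z_i^H\le5-R-\ell-\gamma\min\{\ell,\ell_{j-1}\}\qquad(t\le t_j,\ i\ge j). \tag{20}$$

Integrate $\dot H_i\le e^{z_i^H}$ up to $t_j$, for an index $i\ge j$ with $H_i(t_j)=1$. This gives

$$1\le e^{5-R}\big(1/\gamma+e^{-\gamma\ell_{j-1}}\ell_j\big).$$

By (16),

$$\ell_j\ge a\,e^{\gamma\ell_{j-1}}. \tag{21}$$

Since $\gamma a\ge1$, this implies the recursion in (b).

**Step 3: Bounds valid at all times.** Let $V_1=0$, and for $j\ge2$ let

$$V_j(t)=\log\Big(1+\int_0^te^{-H_{j-1}}\Big)\le\ell.$$

By (17) and (18),

$$P_j\le\ell+\rho H_j,\qquad U_j\le V_j+\delta H_j,\qquad H_j\le\ell+R+(1+\delta)P_j+\gamma U_j. \tag{22}$$

As $\delta\le0.01$, these imply $H_j\le3\ell+2R$. By (19),

$$P_j\ge\ell-2-\rho H_j,\qquad U_j\ge\ell-2-H_{j-1}-\delta H_j\quad(j\ge2).$$

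Hence every easy context and every blocker has margin at least

$$\ell-2-2\rho(3\ell+2R)\ge0.9\ell-R. \tag{23}$$

In particular $z_{j+1}^U\ge-R$, so $|z_{j+1}^U|\le U_{j+1}+H_j+2R$. Applying (19) again gives $U_{j+1}\ge\ell-2-2R-H_j$. Insert this and (22) into (17) to obtain

$$z_j^H\ge0.9H_j-\ell-\gamma V_j-2R. \tag{24}$$

In the other direction, $P_j\ge z_j^P\ge0.9\ell-R$ and $\delta U_{j+1}\le0.1\ell+R$. Therefore

$$z_j^H\le H_j-0.8\ell+R. \tag{25}$$

**Step 4: Every stage is eventually learned.** Define $\bar\ell_0=0$ and $\bar\ell_j=50e^{2R}e^{\gamma\bar\ell_{j-1}}$. This sequence is increasing. Let $A_j=\gamma V_j(\infty)+2R$. We prove by induction that

$$40e^{A_j}\le\bar\ell_j,\qquad\text{and}\qquad H_j\ge\tfrac32\ell\ \text{ whenever }\ell\ge\bar\ell_j. \tag{26}$$

The first inequality holds for $j=1$ because $V_1=0$. Suppose it holds for $j$. Wherever $H_j\le\frac32\ell$, (24) and (25) give

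$$\frac{dH_j}{d\ell}=e^\ell g(z_j^H)\ge\tfrac14\min\big\{e^{0.9H_j-A_j},\ e^{1.8\ell-H_j-R}\big\}\ge\tfrac14e^{H_j/5-A_j}.$$

Since $H_j$ is increasing, the set of such $\ell$ has measure at most

$$\int_0^\infty4e^{A_j-h/5}\,dh=20e^{A_j}.$$

Thus $H_j>\frac32\ell$ at some $\ell\in[10e^{A_j},40e^{A_j}]$. For $\ell\ge10e^{A_j}$, the derivative bound exceeds $3/2$ on the line $H_j=\frac32\ell$. The trajectory therefore stays above this line from then on. This proves the second claim in (26).

It follows that $V_{j+1}(\infty)\le\log(e^{\bar\ell_j}+2)\le\bar\ell_j+1$. Hence $40e^{A_{j+1}}\le\bar\ell_{j+1}$, which completes the induction.

By (24) and (26),

$$z_j^H\ge0.35\ell-A_j\ge\ell/4\qquad(\ell\ge\bar\ell_j). \tag{27}$$

Together with (23), this proves (a). By (26), all $t_j$ are finite.

**Step 5: The stages form separate plateaus.** We claim that $\ell_j\ge2\bar\ell_{j-1}$. This is trivial for $j=1$. For $j=2$, (16) and (21) give $\ell_2\ge ae^{\gamma a}\ge2\bar\ell_1$. If the claim holds for some $j\ge2$, then $\bar\ell_{j-1}\ge a$ gives

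$$\ell_{j+1}\ge ae^{2\gamma\bar\ell_{j-1}}\ge ae^{\gamma a}e^{\gamma\bar\ell_{j-1}}\ge2\bar\ell_j.$$

For $t\in[\sqrt{t_j},t_j]$, we now have $\ell\ge\ell_j/2\ge\max\{\bar\ell_{j-1},2R\}$. By (20), the hard contexts of stages $j,\dots,L$ have margin at most $-\ell$. They form a fraction $c(L-j+1)/L$ of all contexts. By (23) and (27), every other context has margin at least $\ell/4$. This proves (b).

**Step 6: The pass@$k$ flow.** Let $k\ge2$. We have $g_k(z)\le ke^{-kz}$. If $X(0)=0$, $\dot X=g_k(z)$ and $z\ge X-\psi$ with $\psi\ge0$ nondecreasing, then integrating $\frac d{dt}e^{kX}$ gives

$$X\le\psi+\tfrac1k\log(1+k^2t)\le\psi+\ell/2+1.$$

Applied to (17), this yields

$$P_j\le\tfrac\ell2+1+\rho H_j,\qquad U_j\le\tfrac\ell2+1+\delta H_j,\qquad H_j\le\tfrac\ell2+1+R+(1+\delta)P_j+\gamma U_j.$$

Consequently $P_j,U_j,H_j\le2\ell+2R$, and every margin in (17) is at least $-0.6\ell-2R$. Throughout $[0,t]$, every context therefore has

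$$p_i\ge\tfrac12e^{-2R}(1+t)^{-0.6}.$$

Since $\int_0^tk\,p_i(1-p_i)^k\,ds\le2\ell+2R$, we obtain for $t\ge1$

$$\frac1t\int_0^t(1-p_i)^k\,ds\le\frac{4e^{2R}(\ell+R)(1+t)^{0.6}}t\le Ct^{-1/3},$$

where $C$ depends only on $R$. Average over $i$ and use that $J_k$ is nondecreasing along its own flow. This gives $1-J_k(\theta(t))\le Ct^{-1/3}$. Jensen's inequality gives $(1-J_1)^k\le1-J_k$, which proves (c). ∎
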